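# Computational Hurdles to the √T Rate in Agnostic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online algorithm is commonly called an efficient no-regret algorithm if it runs in polynomial time and has regret $\mathrm{poly}(n)\,T^{1-\zeta}$ for some constant $\zeta>0$. Without the limit on running time, $\zeta=1/2$ is attainable for every class of $2^{\mathrm{poly}(n)}$ experts. We ask whether smaller values of $\zeta$ are ever needed.

Assuming the hardness of decoding sparse noisy linear equations and the existence of non-interactive zero-knowledge proofs, we show that arbitrarily small values are needed. For every $\alpha<1$ there is a class of Boolean functions of Littlestone dimension one that has an efficient no-regret algorithm, but none with regret $\mathrm{poly}(n)\,T^\alpha$. Likewise, a class can be agnostically learnable in time $\mathrm{poly}(n,1/\epsilon)$ while every efficient learner needs an arbitrarily large power of $1/\epsilon$ examples. The same phenomenon occurs in a natural special case of the sleeping experts problem, conjunctions with a margin. There we determine the power of $1/\epsilon$ to within $\pm 2$.

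## 1 Introduction

In online agnostic learning, a learner predicts the labels of $T$ instances one at a time. Her *regret* is the number of mistakes she makes beyond those of the best concept in a class $C$. If $C$ has $2^{\mathrm{poly}(n)}$ members, the Hedge algorithm [FS97] has regret $\mathrm{poly}(n)\sqrt T$, but it may take exponential time. Kanade and Steinke [KS11] proposed using computational hardness to prove lower bounds on regret. They showed that an efficient no-regret algorithm for the sleeping experts problem of [KNS10] would learn DNF formulas.

Their definitions accept any regret of the form $\mathrm{poly}(n)\,T^{1-\zeta}$ with $\zeta\in(0,1/2]$. This leaves room for classes that can be learned efficiently, but only at a slower rate in $T$ than information theory allows. It is not obvious that such classes exist. In the realizable setting they do not: by boosting, every efficient PAC learner can be replaced with one whose sample complexity is nearly linear in $1/\epsilon$ [Sch90]. An agnostic counterpart would turn every efficient no-regret algorithm into one with regret $\mathrm{poly}(n)\sqrt T$, and every efficient agnostic learner into one that uses $\mathrm{poly}(n)/\epsilon^2$ examples.

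We show that there is no such counterpart, even if $\sqrt T$ is weakened to $T^{0.999}$. Our lower bounds hold for all efficient learners, proper or not. They are conditional on the assumptions stated in Section 2.1.

**Theorem 1.** *Suppose that Assumption 3 holds at noise rate $1/4$ and that Assumption 4 holds. For every integer $\lambda\ge3$ there is a class of $2^{\mathrm{poly}(n)}$ polynomial-time computable Boolean functions with the following properties.*

1. *Its Littlestone dimension is at most one, and a computationally unbounded learner has regret at most $\sqrt T$.*
2. *An efficient learner has regret $\mathrm{poly}(n)\,T^{1-1/(23\lambda)}$.*
3. *No efficient learner has regret $\mathrm{poly}(n)\,T^\alpha$ for any $\alpha<1-1/\lambda$.*

*In the batch setting, the class is agnostically learnable under all distributions in time $\mathrm{poly}(n,1/\epsilon)$, but no efficient learner succeeds with $\mathrm{poly}(n)/\epsilon^A$ examples for any $A<\lambda$.*

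The efficiently learnable classes therefore form an infinite hierarchy according to their best efficient rate. The classes in Theorem 1 are built from a natural problem. Let instances be sets $x\subseteq[n]$, and consider the conjunction that accepts $x$ when $x\subseteq V$. We impose a margin: the conjunction is credited with rejecting $x$ only if at most a $\delta$ fraction of $x$ lies in $V$.

**Theorem 2.** *Fix $\lambda>4$ and let $\delta=n^{-1/(2\lambda)}$. Against conjunctions with this margin, regret $\mathrm{poly}(n)\,T^{1-1/A}$ is efficiently attainable for every $A>\lambda+2$. Under Assumption 3, it is not efficiently attainable for any $A<\lambda-2$. Both statements also hold for batch learning from $\mathrm{poly}(n)/\epsilon^A$ examples.*

**Our contributions:** The difficulty is the unspecified factor $\mathrm{poly}(n)$, which absorbs any hardness that is confined to a fixed polynomial number of rounds. We need one class that is hard at every polynomial scale, and yet learnable on all sequences at a fixed rate.

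In our construction an instance lists $q$ guesses for entries of a secret table, where $q$ is a small power of $n$. Checking $k$ random guesses classifies the instance with error $n^{-\Omega(k)}$ and involves $n^{O(k)}$ features. This gives a polynomial rate. For the lower bound, we shift correct guesses by a noisy Reed–Solomon codeword of dimension $j$. The shift hides the table for $n^{\Omega(j)}$ rounds. With probability $q^{-j}$, however, the codeword is zero, and the best concept profits from this. Both quantities are $j$-th powers, so a large constant $j$ defeats any polynomial factor. Finally, we replace the margin condition by a zero-knowledge proof that it holds, which yields a class of total Boolean functions.

**Related Work:** Computational lower bounds on sample size go back to [DGR99, Ser00], and [SST12] gives a cryptographic example in the agnostic setting. Natural examples include halfspaces over sparse vectors [DLS13] and online local learning [ACLR15]. In these works the efficient and inefficient bounds differ in their dependence on the problem size, or the efficient bound is still $\mathrm{poly}(n)/\epsilon^2$. For the gambling problem discussed in [KS11], Hazan, Kale and Shalev-Shwartz [HKS12] gave an efficient algorithm with nearly optimal regret, and we use their method for Theorem 2. At the other extreme, [KS11] and [Blu94, Bun20] concern classes with no efficient no-regret algorithm at all.

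The closest result we know on the power of $1/\epsilon$ is that of [DDKWZ23]. It gives statistical query evidence that margin halfspaces with random classification noise need a dependence of $1/\epsilon^2$ rather than $1/\epsilon$. We know of no earlier evidence that an efficiently and distribution-free agnostically learnable Boolean class can need more than $\mathrm{poly}(n)/\epsilon^2$ examples.

Several of our tools are borrowed. Hard instances built on bounded independence are familiar from planted constraint satisfaction [FPV15]. The kernel learner of Section 5 follows [SSS10]. Bun and Zhandry [BZ16] used sound zero-knowledge proofs to keep a cryptographic class learnable on malformed inputs.

**Organization.** Section 2 gives the notation and the assumptions. Section 3 defines efficient rates and reduces lower bounds on them to a prediction problem. Section 4 proves Theorem 2, and Section 5 proves Theorem 1.

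## 2 Setting and Notation

For each size parameter $n$, instances are strings of length $\mathrm{poly}(n)$ from a set $X_n$. A concept is a map $f:X_n\to\{0,1,*\}$. The value $*$ disagrees with both labels. It is used only in Section 4, to express the margin. For a sequence $z=\langle(x^t,y^t)\rangle_{t=1}^T$ and a distribution $E$ over $X_n\times\{0,1\}$, let

$$\mathrm{err}_z(f)=\frac1T\sum_{t=1}^T\mathbb I(f(x^t)\ne y^t),\qquad \mathrm{err}_E(f)=\Pr_{(x,y)\sim E}[f(x)\ne y].$$

An online learner $\mathcal A$ is told $n$ and $T$. In round $t$ it sees $x^t$, predicts a bit, and then sees $y^t$. We write $\mathrm{err}_z(\mathcal A)$ for its fraction of mistakes, averaged over its coins. Its *average regret* is $\mathrm{err}_z(\mathcal A)-\min_{f\in C}\mathrm{err}_z(f)$, and its regret is $T$ times this.

For $V\subseteq[n]$ and nonempty $x\subseteq[n]$, let

$$\rho_V(x)=|x\cap V|/|x|.$$

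A function is *negligible*, written $\mathrm{negl}(n)$, if it is $n^{-\omega(1)}$. Two families of distributions are *indistinguishable* if every family of $\mathrm{poly}(n)$-size circuits has negligible advantage in telling them apart.

### 2.1 Hardness Assumptions

Let $q$ be prime. A *$\mu$-noise vector* over $\mathbb F_q$ has independent entries. Each is drawn uniformly from $\mathbb F_q$ with probability $\mu$, and is zero otherwise. The *dual distance* $\mathrm{dd}(M)$ of a matrix $M$ is the least number of linearly dependent rows.

**Assumption 3** (Sparse noisy linear equations)**.** *Fix constants $d,\beta>0$. Let $M_n$ be matrices over prime fields $\mathbb F_{q_n}$ with at most $d$ nonzero entries per row, where $q_n$ and the dimensions are at most $\mathrm{poly}(n)$. Suppose that $\mu_n\cdot\mathrm{dd}(M_n)\ge n^\beta$. Then $M_nw+e$, with $w$ uniform and $e$ a $\mu_n$-noise vector, is indistinguishable from a uniform vector.*

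Assumptions of this kind go back to Alekhnovich [Ale03]. For constant noise rates, the formulation by dual distance over general prime fields is due to Applebaum et al. [ADINZ17], who conjecture security exponential in the dual distance. This is the only case needed for Theorem 1. For lower noise, the dependence on $\mu\cdot\mathrm{dd}(M)$ is the one predicted by the linear test framework (see [CRR21]). We apply the assumption only to the random matrices of Section 4.1.

**Assumption 4** (Commitments and zero knowledge)**.** *The following primitives exist.*

1. *A commitment scheme $\mathrm{Com}_\kappa(V;r)$ with a public key $\kappa$. Except with negligible probability, $\kappa$ is* binding*: no string is a commitment to two different messages. For any two messages of equal length, the pairs (key, commitment) are indistinguishable.*
2. *A non-interactive proof system for NP with a common reference string $\sigma$, in which honest proofs are accepted. Except with negligible probability, $\sigma$ is* sound*: no false statement of the prescribed length has an accepted proof. Given polynomially many true statements, an efficient simulator produces a reference string and proofs that are indistinguishable from honest ones.*

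Both follow from the quadratic residuosity assumption [Nao91, BDMP91, FLS99].

## 3 Agnostic Learning Rates

Throughout, $\zeta\in(0,1/2]$ is a constant.

**Definition 5** (Online Rate)**.** *A class $C$ has* efficient online rate $\zeta$ *if some learner, running in time $\mathrm{poly}(n,T)$ per round, has average regret at most $\mathrm{poly}(n)\,T^{-\zeta}$ on every sequence.*

We allow the time to depend polynomially on $T$, as in [Bun20]. This only strengthens the lower bounds. The definition in [KS11] is stricter, and we return to it in Section 5.2.

**Definition 6** (Batch Rate)**.** *A class $C$ has* efficient batch rate $\zeta$ *if some learner does the following for every distribution $E$ and every $\epsilon\in(0,1)$. It runs in time $\mathrm{poly}(n,1/\epsilon)$ and draws at most $\mathrm{poly}(n)\,\epsilon^{-1/\zeta}$ examples. With probability at least $2/3$, it outputs a circuit $h$ with $\mathrm{err}_E(h)\le\min_{f\in C}\mathrm{err}_E(f)+\epsilon$.*

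The usual online-to-batch conversion [CCG04] relates the two notions. Appendix A proves the form we need.

**Theorem 7.** *A class with efficient online rate $\zeta$ has efficient batch rate $\zeta'$ for every $\zeta'<\zeta$.*

It is therefore enough to prove upper bounds online and lower bounds in the batch setting. Both of our lower bounds use the following notion.

**Definition 8** (Hurdle)**.** *A $(T,\epsilon)$-hurdle for $C$, where $T=T(n)$ and $\epsilon=\epsilon(n)$, is a randomly chosen distribution $E$ over $X_n\times\{0,1\}$ with two properties.*

1. *Except with negligible probability over $E$, some $f\in C$ has $\mathrm{err}_E(f)\le1/2-\epsilon$.*
2. *Choose $E$, draw $T$ independent examples from it, and withhold the last label. For all large $n$, any given family of $\mathrm{poly}(n)$-size circuits predicts that label with probability at most $1/2+\epsilon/4$.*

**Lemma 9.** *Let $a,b>0$. Suppose that for every integer $j\ge2$, the class $C$ has a $(T,\epsilon)$-hurdle with $T=n^{aj+o(1)}$ and $\epsilon=n^{-bj+o(1)}$. Then $C$ has no efficient batch or online rate $\zeta>b/a$.*

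*Proof.* By Theorem 7 it suffices to rule out a batch rate $\zeta>b/a$. Run a learner with that rate $n$ times at accuracy $\epsilon/4$, and select the best output on $O(n/\epsilon^2)$ further examples. By Hoeffding's inequality, the selected circuit has error within $\epsilon/2$ of the best concept, except with probability $2^{-\Omega(n)}$.

Since $1/\zeta\ge2$, this uses at most $n^c\epsilon^{-1/\zeta}$ examples, for a constant $c$ that does not depend on $j$. Fix $j$ with $c+bj/\zeta<aj$. On the corresponding hurdle, the procedure runs in time $\mathrm{poly}(n)$ and uses fewer than $T$ examples when $n$ is large. By property 1, it predicts a fresh label with probability at least $1/2+\epsilon/2-\mathrm{negl}(n)$. Fixing its coins gives circuits that contradict property 2. □

## 4 Conjunctions with a Margin

Fix $\lambda>4$, and let $\gamma=1/(2\lambda)$ and $\delta=n^{-\gamma}$. Instances are nonempty sets $x\subseteq[n]$. The class $\mathsf{MCONJ}_\lambda$ contains, for each $V\subseteq[n]$, the concept

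$$f_V(x)=\begin{cases}1&\text{if }\rho_V(x)=1,\\0&\text{if }\rho_V(x)\le\delta,\\ *&\text{otherwise.}\end{cases}$$

The reduction of [KS11] turns this into a sleeping experts problem. The available actions are $x\cup\{\perp\}$. The action $\perp$ pays $y$, and the others pay $1-y$. A ranking that places exactly the actions of $V$ below $\perp$ plays $\perp$ if and only if $x\subseteq V$. The margin means that a ranking is credited only on rounds in which $\perp$ comes first, or nearly last, among the available actions.

**Proposition 10.** *$\mathsf{MCONJ}_\lambda$ has efficient online rate $\zeta$ for every $\zeta<1/(\lambda+2)$.*

We use the following case of the main theorem of [HKS12], with decomposability parameters $(1,N)$. In each round, an algorithm $\mathsf{Mat}$ is given an entry of an $N\times N$ matrix, predicts a number in $[-1,1]$, and is then shown a convex $1$-Lipschitz loss. It runs in time $\mathrm{poly}(N,T)$. Its regret is $O(\sqrt{NT\log(2N)})$ against every positive semidefinite matrix with entries in $[-1,1]$.

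```
Algorithm. Online Agnostic Learning MCONJ
Let l be the least positive integer with N = n^l >= T^(λ/(λ+2)).
For t = 1, ..., T,
  1. Receive x^t. Draw tuples I and J, each consisting of
     l independent uniform elements of x^t.
  2. Ask Mat for a prediction p of the entry (I, J).
  3. Clip p to [0, 1] and predict 1 with that probability.
  4. Observe y^t. Give Mat the loss function p -> |p - y^t|.
```

Figure 1: Algorithm for conjunctions with a margin.

*Proof.* Consider the algorithm in Figure 1. Its probability of a mistake in round $t$ is at most $|p-y^t|$. For $V\subseteq[n]$, the matrix

$$W(I,J)=\mathbb I(I\in V^l)\,\mathbb I(J\in V^l)$$

is positive semidefinite, and $\mathbb E\,W(I,J)=\rho_V(x^t)^{2l}$. If $f_V(x^t)=y^t$, this gives $\mathbb E|W(I,J)-y^t|\le\delta^{2l}=N^{-1/\lambda}$. In all other rounds the loss of $W$ is at most $1$. The average regret is therefore at most

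$$N^{-1/\lambda}+O\big(\sqrt{N\log(2N)/T}\big).$$

We have $T^{\lambda/(\lambda+2)}\le N\le nT^{\lambda/(\lambda+2)}$. So the bound is $O\big(\sqrt{n\log(2nT)}\;T^{-1/(\lambda+2)}\big)$, and the running time is $\mathrm{poly}(n,T)$. □

### 4.1 A Planted Distribution

The distribution has four parameters: a prime $q$, an integer $m$ with $q^2m\le n$, an integer $j$ with $2\le j\le q$, and a noise rate $\mu$. Identify $\mathbb F_q\times[m]\times\mathbb F_q$ with a subset of $[n]$. A table $s:\mathbb F_q\times[m]\to\mathbb F_q$ defines the set

$$V_s=\{(i,u,s(i,u)):i\in\mathbb F_q,\ u\in[m]\}.$$

An example $(x,y)$ from $P_s$ is drawn as follows. Choose a uniform bit $y$, and a uniform *address* $u_i\in[m]$ for every $i\in\mathbb F_q$. If $y=0$, choose the *values* $a_i\in\mathbb F_q$ uniformly. If $y=1$, set

$$a_i=s(i,u_i)+g(i)+e_i,\tag{1}$$

where $g$ is a fresh uniform polynomial over $\mathbb F_q$ of degree less than $j$, and $e$ is a fresh $\mu$-noise vector. In both cases,

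$$x=\{(i,u_i,a_i):i\in\mathbb F_q\}.$$

Given the addresses $u_{t,i}$ of $T$ examples, let $M$ be the matrix of the linear map

$$(s,g_1,\dots,g_T)\mapsto\big(s(i,u_{t,i})+g_t(i)\big)_{t\in[T],\,i\in\mathbb F_q},$$

where polynomials are represented by their coefficients. Every row of $M$ has at most $j+1$ nonzero entries. The next lemma is an expansion estimate, proved in Appendix B.

**Lemma 11.** *Let $D\ge2$ be an integer. If $1\le T\le(m/(18qD))^{j/2}$, then $\Pr[\mathrm{dd}(M)\le D]\le D^{-j}$.*

**Lemma 12.** *Fix $j$ and $\beta>0$. Let the other parameters depend on $n$, satisfy the hypothesis of Lemma 11, and have $\mu D\ge n^\beta$. Suppose that Assumption 3 holds at noise rate $\mu$. Choose $s$ uniformly, draw $T$ examples from $P_s$, and withhold the last label. Then $\mathrm{poly}(n)$-size circuits predict it with probability at most $1/2+D^{-j}+\mathrm{negl}(n)$.*

*Proof.* Fix a family of predictors. By Lemma 11, addresses with $\mathrm{dd}(M)\le D$ contribute at most $D^{-j}$ to the success probability. Among the other choices of addresses, fix for each $n$ one that maximizes the conditional success probability. The resulting matrices satisfy the conditions of Assumption 3, because $T\le n^{j/2}$ and $j$ is constant.

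We describe a distinguisher with these addresses built in. Its input is a vector in $\mathbb F_q^{Tq}$, viewed as $T$ blocks of length $q$. It draws uniform labels $y^1,\dots,y^T$. The values of $x^t$ are the $t$-th block if $y^t=1$, and are fresh uniform elements if $y^t=0$. The distinguisher runs the predictor and accepts if it outputs $y^T$.

On input $Mw+e$, the examples have exactly their distribution conditioned on the chosen addresses. On a uniform input, $y^T$ is independent of everything the predictor sees, so the acceptance probability is $1/2$. By Assumption 3, the two acceptance probabilities differ negligibly. □

**Proposition 13.** *Under Assumption 3, $\mathsf{MCONJ}_\lambda$ has no efficient batch or online rate $\zeta>1/(\lambda-2)$.*

*Proof.* Fix $j\ge2$ and $0<\beta<1-4\gamma$. Choose a prime $q$ between $n^\gamma\ln n$ and $2n^\gamma\ln n$, and set

$$m=\lfloor n/q^2\rfloor,\quad\mu=1/q,\quad D=\lceil qn^\beta\rceil,\quad T=\big\lfloor(m/(18qD))^{j/2}\big\rfloor,\quad\epsilon=q^{-j}/9.$$

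We claim that $P_s$, with $s$ uniform, is a $(T,\epsilon)$-hurdle.

Suppose that $y=1$. Then $g=0$ and $e=0$ with probability at least $q^{-j}(1-1/q)^q\ge q^{-j}/4$. In that case $x\subseteq V_s$, so $f_{V_s}$ is correct.

Suppose that $y=0$. Then $|x\cap V_s|$ is binomial with parameters $q$ and $1/q$, so it is at least $k$ with probability at most $1/k!$. Since $\delta q\ge\ln n$, the concept $f_{V_s}$ is correct except with negligible probability. Combining the two cases,

$$\mathrm{err}_{P_s}(f_{V_s})\le\tfrac12-q^{-j}/8+\mathrm{negl}(n)\le\tfrac12-\epsilon.$$

This is property 1. Property 2 follows from Lemma 12, since $D^{-j}+\mathrm{negl}(n)=o(\epsilon)$.

Finally, $T=n^{(1-4\gamma-\beta)j/2+o(1)}$ and $\epsilon=n^{-\gamma j+o(1)}$. Lemma 9 rules out every rate above $2\gamma/(1-4\gamma-\beta)$. As $\beta\to0$, this tends to $1/(\lambda-2)$. □

Theorem 2 follows from Propositions 10 and 13, together with Theorem 7.

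## 5 A Hierarchy of Boolean Classes

We now remove the value $*$. Every instance will carry a commitment to $V$ and a proof that $\rho_V(x)$ is close to one of two levels.

Fix an integer $\lambda\ge3$, and set

$$\gamma=\frac1{6\lambda+15},\qquad\delta=n^{-\gamma},\qquad\theta=\frac34.$$

We consider only $n$ larger than a suitable constant depending on $\lambda$. In particular, $\delta<1/4$. Call a nonempty set $x$ *low* for $V$ if $\rho_V(x)\le\delta$, and *high* for $V$ if $|\rho_V(x)-\theta|\le\delta$. The following language is in NP:

$$L=\{(\kappa,c,x):\ \exists V,r\ \text{ such that }c=\mathrm{Com}_\kappa(V;r)\text{ and }x\text{ is low or high for }V\}.$$

An instance is a triple $\xi=(\omega,x,\pi)$. Here $\omega=(\sigma,\kappa,c)$ is called the *tag*, $x\subseteq[n]$ is nonempty, and $\pi$ is a purported proof. The instance is *valid* if the verifier, using the reference string $\sigma$, accepts $\pi$ as a proof that $(\kappa,c,x)\in L$. Validity can be checked in polynomial time.

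A tag is *admissible* if $\sigma$ is sound, $\kappa$ is binding, and $c$ is a commitment to some subset of $[n]$. This subset is then unique, and we denote it by $V_\omega$. The class $\mathsf C_\lambda$ has one concept for each admissible tag $\omega$:

$$f_\omega(\xi)=1\iff\xi\text{ is valid, its tag is }\omega,\text{ and }\rho_{V_\omega}(x)\ge1/2.$$

Each $f_\omega$ is a total Boolean function, computable in polynomial time from $\omega$ and $V_\omega$. By soundness and binding, the set $x$ in *every* valid instance with tag $\omega$ is low or high for $V_\omega$. Our efficient learner never needs to decide whether a tag is admissible.

**Proposition 14.** *$\mathsf C_\lambda$ has Littlestone dimension at most one, and an unbounded learner has regret at most $\sqrt T$. Moreover, $\mathsf C_\lambda$ has efficient online rate $1/(23\lambda)$.*

Both learners have the form shown in Figure 2.

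```
Algorithm. Gradient Descent with a Feature Map Φ
Given bounds B and G, set w = 0 and η = B/(G √T).
For t = 1, ..., T,
  1. Receive ξ^t. Compute p = <w, Φ(ξ^t)>.
  2. Clip p to [0, 1] and predict 1 with that probability.
  3. Observe y^t. Replace w by w - η sign(p - y^t) Φ(ξ^t).
```

Figure 2: Algorithm for the classes $\mathsf C_\lambda$.

**Lemma 15.** *Suppose that $\|\Phi(\xi)\|\le G$ always holds. Suppose also that every $f\in C$ has a vector $w_f$ with $\|w_f\|\le B$ and $\mathbb E|\langle w_f,\Phi(\xi)\rangle-f(\xi)|\le\tau$ for all $\xi$. The expectation is over any fresh randomness used by $\Phi$. Then the algorithm in Figure 2 has average regret at most $\tau+BG/\sqrt T$.*

*Proof.* The losses $w\mapsto|\langle w,\Phi(\xi^t)\rangle-y^t|$ are convex and $G$-Lipschitz. Online gradient descent therefore has total loss at most that of $w_f$ plus $B^2/(2\eta)+\eta G^2T/2=BG\sqrt T$ [Zin03]. In each round, the probability of a mistake is at most the learner's loss. The expected loss of $w_f$ is at most $\mathbb I(f(\xi^t)\ne y^t)+\tau$. □

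*Proof of Proposition 14.* Concepts with different tags are positive on disjoint sets, so the Littlestone dimension is at most one. Take orthonormal vectors $\mathbf e_\omega$, one for each tag. An unbounded learner can compute $\Phi(\xi)=\sum_\omega f_\omega(\xi)\mathbf e_\omega$, where the sum is over admissible tags. Lemma 15 applies with $B=G=1$ and $\tau=0$.

For the efficient learner, let $k\ge1$ be an integer, and consider the majority polynomial

$$Q(v)=\sum_{i=k}^{2k-1}\binom{2k-1}{i}v^i(1-v)^{2k-1-i}.$$

It satisfies $Q(v)+Q(1-v)=1$. For $|v|\le2\delta$ we have

$$|Q(v)|\le2^{2k-1}(2\delta)^k2^{k-1}\le(16\delta)^k.\tag{2}$$

Thus $Q(\rho_V(x)/\theta)$ is within $(16\delta)^k$ of $0$ when $x$ is low, and within $(16\delta)^k$ of $1$ when $x$ is high. Write $Q(\rho/\theta)=\sum_{l=0}^{2k-1}p_l\rho^l$. Expanding the definition gives $\sum_l|p_l|\le(1+2/\theta)^{2k-1}\le16^k$.

Let $\bar x=\mathbf 1_x/|x|\in\mathbb R^n$, so that $\|\bar x\|\le1$ and $\langle\mathbf 1_V,\bar x\rangle=\rho_V(x)$. Set $\Phi(\xi)=0$ for invalid $\xi$. For a valid instance $\xi=(\omega',x,\pi)$ and an admissible tag $\omega$, define

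$$\Phi(\xi)=\mathbf e_{\omega'}\otimes\bigoplus_{l=0}^{2k-1}\bar x^{\otimes l},\qquad w_\omega=\mathbf e_\omega\otimes\bigoplus_{l=0}^{2k-1}p_l\,\mathbf 1_{V_\omega}^{\otimes l}.$$

If $\xi$ is valid and has tag $\omega$, then $\langle w_\omega,\Phi(\xi)\rangle=Q(\rho_{V_\omega}(x)/\theta)$, and $x$ is low or high. On all other instances, the inner product and $f_\omega$ both vanish. So Lemma 15 applies with $\tau=(16\delta)^k$, $B=(16n)^k$ and $G=2^k$.

The vector $w$ is always a combination of past feature vectors. For valid instances with the same tag, the inner product of the features is $\sum_l\langle\bar x,\bar x'\rangle^l$, and otherwise it is zero. Each round therefore takes time $\mathrm{poly}(n,k,T)$.

Let $k$ be the least positive integer with $n^{(2+2\gamma)k}\ge T$, and put

$$\zeta_0=\frac{\gamma}{2+2\gamma}=\frac1{12\lambda+32}.$$

Then $\delta^k\le T^{-\zeta_0}$, $\ n^k/\sqrt T\le nT^{-\zeta_0}$, and $32^k\le32\,T^{3/\log_2n}$. The average regret is at most

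$$(16\delta)^k+(32n)^k/\sqrt T\le64n\,T^{-\zeta_0+3/\log_2n}.$$

Since $\lambda\ge3$, we have $\zeta_0>1/(23\lambda)$. For $n$ larger than a constant, the bound is at most $64n\,T^{-1/(23\lambda)}$. □

### 5.1 The Lower Bound

**Proposition 16.** *Suppose that Assumption 3 holds at noise rate $1/4$ and that Assumption 4 holds. Then $\mathsf C_\lambda$ has no efficient batch or online rate $\zeta>1/\lambda$.*

*Proof.* Fix $j\ge2$. Choose a prime $q$ between $n^{3\gamma}$ and $2n^{3\gamma}$, and set

$$m=\lfloor n/q^2\rfloor,\quad\mu=1/4,\quad D=q^2,\quad T=\big\lfloor(m/(18q^3))^{j/2}\big\rfloor,\quad\epsilon=q^{-j}/3.$$

Choose a uniform table $s$. Generate $\sigma$ and $\kappa$ honestly, let $c$ be a commitment to $V_s$, and put $\omega=(\sigma,\kappa,c)$. An example from $E$ is $((\omega,x,\pi),y)$, where $(x,y)\sim P_s$. If $x$ is low or high for $V_s$, then $\pi$ is a fresh honest proof. Otherwise $\pi$ is a fixed string. We show that $E$ is a $(T,\epsilon)$-hurdle.

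*The margin holds.* Condition on $y$, and also on $g$ if $y=1$. Then $\rho_{V_s}(x)$ is an average of $q$ independent indicators. There are three cases.

- If $y=0$, its mean is $1/q$.
- If $y=1$ and $g\ne0$, position $i$ contributes exactly when $e_i=-g(i)$. This has probability $\mu/q$ unless $i$ is one of the at most $j-1$ roots of $g$. So the mean is at most $j/q$.
- If $y=1$ and $g=0$, the mean is $1-\mu+\mu/q$, which is within $1/q$ of $\theta$.

For large $n$ we have $j/q\le\delta/2$. By Hoeffding's inequality, a deviation of more than $\delta/2$ from the mean has probability at most $2\exp(-q\delta^2/2)\le2\exp(-n^\gamma/2)$. So, except with negligible probability, $x$ is low in the first two cases and high in the third.

*Property 1.* The tag $\omega$ is admissible except with negligible probability. In that event $f_\omega$ is correct in the first and third cases, again except with negligible probability. These cases have total probability $1/2+q^{-j}/2$. Hence $\mathrm{err}_E(f_\omega)\le1/2-\epsilon$.

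*Property 2.* We change the prediction experiment in two steps.

First, replace $\sigma$ and the $T$ proofs by the output of the simulator on the statements $(\kappa,c,x^t)$. Since $T=\mathrm{poly}(n)$, all the sets $x^t$ are low or high except with negligible probability. The statements are independent of $\sigma$. For every fixing of the statements, their witnesses and the labels, zero knowledge shows that the predictor's success probability changes negligibly.

Second, replace $c$ by a commitment to the empty set. The experiment no longer uses the randomness of the commitment. So for every fixed $s$, the hiding property shows that this change is also negligible.

In the resulting experiment, the tag and the proofs are generated efficiently from $x^1,\dots,x^T$ alone. A predictor for this experiment is thus a predictor for $P_s$. Lemma 12 applies, because $\mu D\ge q\ge n^{3\gamma}$. It bounds the success probability by $1/2+q^{-2j}+\mathrm{negl}(n)$. For large $n$, the success probability in the original experiment is therefore at most $1/2+\epsilon/4$.

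Finally, $\epsilon=n^{-3\gamma j+o(1)}$ and $T=n^{(1-15\gamma)j/2+o(1)}=n^{3\lambda\gamma j+o(1)}$. Lemma 9 rules out every rate above $1/\lambda$. □

Theorem 1 follows from Propositions 14 and 16, together with Theorem 7.

### 5.2 Time per Round

The learner of Proposition 14 consults the whole history in each round. If Assumption 3 holds at low noise as well, this is unnecessary.

**Proposition 17.** *Under Assumptions 3 and 4, Theorem 1 holds with a learner in part 2 that takes time $\mathrm{poly}(n,\log T)$ per round.*

*Proof.* Define the class with $\theta=1$. The proof of Proposition 16 goes through with $\mu=1/q$. Indeed, $1-\mu+\mu/q$ is again within $1/q$ of $\theta$, and $\mu D\ge q$ still holds.

For the learner, take one orthonormal vector for each *cell* $(\omega',v_1,\dots,v_{2k-1})$, where $\omega'$ is a tag and each $v_i\in[n]$. On a valid instance $(\omega',x,\pi)$, let $\Phi$ draw the $v_i$ independently and uniformly from $x$, and return the vector of that cell. On an invalid instance, let $\Phi=0$.

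Let $w_\omega$ be the indicator vector of the cells that have tag $\omega$ and a majority of their $v_i$ in $V_\omega$. On a valid instance with tag $\omega$, the inner product $\langle w_\omega,\Phi\rangle$ is a bit with mean $Q(\rho_{V_\omega}(x))$. By (2), Lemma 15 applies with $\tau=(16\delta)^k$, $B=n^k$ and $G=1$. The same choice of $k$ as before gives rate $1/(23\lambda)$.

Each round reads and updates at most one coordinate of $w$. Storing the nonzero coordinates in a balanced search tree gives the stated running time. □

## A From Online to Batch Rates

*Proof of Theorem 7.* Let $\mathcal A$ have efficient online rate $\zeta$. Fix $E$ and $\epsilon$, and let $f^*$ be a best concept, with error $\mathrm{opt}$. Choose $T=\mathrm{poly}(n)\,\epsilon^{-1/\zeta}$ so that the average regret is at most $\epsilon/12$ and $T\epsilon^2$ exceeds a large constant. Draw a sequence $z$ of $T$ examples.

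Let $h_{t,r}$ be the prediction rule of $\mathcal A$ with coins $r$ after the first $t-1$ examples. Given those examples, the variable $\mathbb E_r\,\mathbb I(h_{t,r}(x^t)\ne y^t)$ lies in $[0,1]$ and has mean $\mathbb E_r\,\mathrm{err}_E(h_{t,r})$. By the inequalities of Azuma and Hoeffding, the following holds with probability at least $0.9$ over $z$:

$$\frac1T\sum_{t=1}^T\mathbb E_r\,\mathrm{err}_E(h_{t,r})\le\mathrm{err}_z(\mathcal A)+\frac\epsilon{12}\le\mathrm{err}_z(f^*)+\frac\epsilon6\le\mathrm{opt}+\frac\epsilon4.$$

For such $z$, Markov's inequality shows that a random pair $(t,r)$ has $\mathrm{err}_E(h_{t,r})\le\mathrm{opt}+\epsilon/2$ with probability at least $\epsilon/6$. Among $\lceil18/\epsilon\rceil$ independent pairs, one has this property with probability at least $0.95$.

A further $O(\epsilon^{-2}\log(2/\epsilon))$ examples estimate the errors of all these candidates to within $\epsilon/4$, with probability at least $0.9$. The empirically best candidate then has error at most $\mathrm{opt}+\epsilon$. The procedure succeeds with probability at least $3/4$ and runs in time $\mathrm{poly}(n,1/\epsilon)$. For every $\zeta'<\zeta$, it uses at most $\mathrm{poly}(n)\,\epsilon^{-1/\zeta'}$ examples. □

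## B Dual Distance of the Planted Matrix

*Proof of Lemma 11.* Call the rows $(t,i)$ with a fixed $t$ a *block*. Suppose that a nontrivial combination $\sum c_{t,i}M_{(t,i)}$ of at most $D$ rows vanishes. Call a row *active* if its coefficient is nonzero. Let $R$ be the set of blocks that contain an active row, and let $r=|R|\le D$.

For $t\in R$, the columns belonging to $g_t$ give $\sum_ic_{t,i}\,g(i)=0$ for every polynomial $g$ of degree less than $j$. Such a polynomial can take arbitrary values at any $j$ points. So each block in $R$ has more than $j$ active rows.

Now group the active rows by the pair $(i,u_{t,i})$. The column belonging to $s(i,u)$ shows that no group consists of a single row. Rows in the same group lie in different blocks, so $r\ge2$. Call a row $(t,i)$ with $t\in R$ a *repeat* if $u_{t,i}=u_{t',i}$ for some earlier $t'\in R$. All but one of the rows in each group are repeats. Hence there are at least $h=\lceil rj/2\rceil$ repeats.

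Fix $R$, and reveal its addresses in order. Whatever has been revealed so far, the next row is a repeat with probability at most $r/m$. The hypothesis implies $m\ge18qD$, so $3qr/m\le1$. Using $j\ge2$, the probability of at least $h$ repeats is at most

$$\binom{rq}{h}\Big(\frac rm\Big)^h\le\Big(\frac{2eqr}{jm}\Big)^h\le\Big(\frac{3qr}m\Big)^{rj/2}.$$

There are at most $T^r$ choices of $R$. By the bound on $T$,

$$\Pr[\mathrm{dd}(M)\le D]\le\sum_{r=2}^DT^r\Big(\frac{3qr}m\Big)^{rj/2}\le\sum_{r=2}^D\Big(\frac r{6D}\Big)^{rj/2}.$$

The ratio of consecutive terms in the last sum is at most $(e/6)^{j/2}\le1/2$. The sum is therefore at most $2(3D)^{-j}\le D^{-j}$. □
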